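# A randomized variable target value method with optimal storage and subpolynomial dependence on the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure and deflected subgradient methods store only a few vectors, but their standard guarantee for accuracy $\varepsilon$ is of order $\varepsilon^{-2}$ subgradient evaluations. This paper shows that small storage does not force any fixed power of $1/\varepsilon$. We give a randomized variable target value method for minimizing a 1-Lipschitz convex function over the unit ball of $\mathbb R^n$, using an exact oracle that repeats its answer when a query is repeated. For $\varepsilon\le 1/n$, it finds an $\varepsilon$-optimal solution with probability at least $0.99$, using $O(n\log(1/\varepsilon))$ bits and $2^{O(\sqrt{\log n\,\log(1/\varepsilon)})}$ evaluations. The storage is optimal up to a constant factor, and the number of evaluations is at most $n^{O(1/\nu)}\varepsilon^{-\nu}$ for every $\nu\in(0,1]$. The method dilates the space by matrices that are never stored. Each matrix is recomputed on demand from subgradients evaluated around a single stored point.

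*Keywords:* Nondifferentiable optimization; Subgradient algorithm; Variable target value method; Space dilation; Limited memory; Oracle complexity

## 1. Introduction

We study the problem

$$\text{NDO:}\quad\text{Minimize }\{f(x):x\in X\},\tag{1}$$

where $X$ is the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and $f$ is convex and 1-Lipschitz on $X$. We normalize $f$ so that $|f(0)|\le1$, and write $f^*$ for the optimal value. At any $x\in X$, an oracle supplies $f(x)$ and a subgradient $g(x)$. The choice of subgradient is arbitrary, but it is a fixed function of $x$. In Lagrangian relaxation, for instance, the oracle is a deterministic subproblem solver.

Deflected subgradient methods [6,17] move along a combination of the current subgradient and the previous direction. Sherali, Choi and Tuncbilek [16] pair them with a target value that is revised after successes and failures. Related schemes appear in [10], and target methods with optimal dimension-free complexity in [11]. All of these can be run with a few stored vectors. In their experiments, Sherali et al. [16] observe that bundle methods typically reach higher accuracy in fewer, but heavier, iterations.

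Worst-case theory shows a similar contrast. The subgradient method needs $O(\varepsilon^{-2})$ evaluations. Cutting plane methods need only $O(n\log(1/\varepsilon))$ [14], but keep on the order of $n^2$ numbers or more. Shor's space dilation methods [18] also keep a matrix, which led Sherali, Choi and Ansari [15] to design limited memory variants.

Woodworth and Srebro [19] asked how many evaluations are needed when storage is limited. Lower bounds that are superlinear but polynomial in $n$ were proved in [4,7,13]. Blanchard, Zhang and Jaillet [5] gave a family of recursive cutting plane methods, whose member with $O(n\log(1/\varepsilon))$ bits makes $(C\log(1/\varepsilon))^n$ evaluations.

Much stronger lower bounds are known for the *feasibility problem*, which asks for a point in a convex subset of $X$ that contains a ball of radius $\varepsilon$, given a separation oracle. Blanchard [3] proved that, for $\varepsilon\ge e^{-n^{o(1)}}$ and $\nu\in(0,1/4]$, a randomized method either uses $n^{1+\nu}$ bits or makes at least

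$$n^{-2\nu}\,\varepsilon^{-2(1-4\nu)+o(1)}\tag{2}$$

calls. This suggests that high accuracy is out of reach for every method with the storage of a subgradient procedure.

Our purpose is to show that this is false for (1). For $\varepsilon\le1/n$, Theorem 1 gives a randomized method that uses $O(n\log(1/\varepsilon))$ bits and $2^{O(\sqrt{\log n\,\log(1/\varepsilon)})}$ evaluations. Thus accuracy $n^{-k}$ costs $n^{O(\sqrt k)}$ evaluations, compared with $n^{2k}$ for the subgradient method. We know of no earlier method with this storage and a bound $n^{O(1)}\varepsilon^{-\nu}$ for any $\nu<1$.

The idea is that a matrix whose rows are oracle answers need not be stored if the corresponding queries can be regenerated. We prove that the rows of a useful dilation can all be obtained around *one* point, at offsets that are named by short integers. To improve the conditioning by a factor $Q$, it takes $Q^{O(1)}$ evaluations to find these integers, but only $n^{O(1)}$ evaluations to apply the dilation afterwards. Nesting $h\approx\log(1/\varepsilon)/\log Q$ dilations therefore costs $Q^{O(1)}n^{O(h)}$, and we choose $Q$ to balance the two factors.

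Several ingredients are borrowed. Recursion is used to save storage in [5]. Our stored point minimizes a smoothed and randomly tilted function. Tilts are used to select regular points in Jensen's lemma [9] and to find stationary points in [1], and averaged curvature bounds for convex functions are used in [12]. We also use pairwise independent sampling [8] and the exchange procedure for barycentric spanners [2].

Section 2 states the algorithm, Section 3 analyzes it, and Section 4 discusses the consequences and limitations of the result.

## 2. The algorithm RDM

The *recomputed dilation method* (RDM) has an outer loop that revises the target value and an inner loop that centers and rounds a level set.

All working storage is counted, including any random numbers that are reused. The method may draw uniformly distributed integers. It uses the oracle only to compare $f(x)$ with a stored number and to read finitely many bits of $g(x)/\|g(x)\|$.

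**Notation.**

- *Constants.* Logarithms are to base 2. We may assume that $\varepsilon=2^{-L}$ for an integer $L\ge\log n$. Put
$$q=\lceil30\sqrt{L\log n}\,\rceil,\quad Q=2^q,\quad\eta=Q^{-80},\quad r=\varepsilon/32,\quad h=\lceil(L+5)/q\rceil.$$
These choices give
$$Q\ge10^6n^3L^3,\qquad h\le L,\qquad hq=O(L),\qquad n^h=Q^{O(1)}.\tag{3}$$
Let $M$ be the least prime exceeding $1/\eta$, so that $1\le M\eta\le2$.

- *Rounding.* The symbol $\lfloor\cdot\rfloor$ rounds each entry of a vector or matrix down to a multiple of $\eta$.

- *Subgradient steps.* For $\rho\in\{Q^{10},Q^{22}\}$, let $Z_\rho=[-\rho,\rho]^n$ and $N=\rho/\eta$. Given directions $d_k$, and with $P$ denoting projection, we iterate
$$y_1=0,\qquad y_{k+1}=\big\lfloor P_{Z_\rho}[\,y_k-\sqrt{\rho\eta}\;d_k\,]\big\rfloor,\quad k=1,\dots,N.\tag{4}$$

- *Cuts.* Let $S(w)=\{x\in X:f(x)\le w\}$. A *cut* for a convex set $Y$ at $x\notin Y$ is a unit vector $a$ such that $a^T(x'-x)\le0$ for all $x'\in Y$. For $S(w)$ we take $x/\|x\|$ if $x\notin X$, and $g(x)/\|g(x)\|$ otherwise. (If $g(x)=0$, then $S(w)$ is empty and we take the unit vector $e_1$.)

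- *Outer loop.* The incumbent is $\bar x$, and $z$ and $\Delta$ satisfy $f(\bar x)\le z\le f^*+\Delta$. The target value is $w=z-\Delta/4$, and $w^+=z+\Delta/4$.

- *Inner loop.* For the current center $c$, let $B=\{u:c+u\in S(w^+),\ c-u\in S(w^+)\}$. The algorithm maintains
$$rX\subseteq B\subseteq X,\tag{5}$$
where the second inclusion is automatic. Let $F_0$ be the norm with unit ball $B/r$, so that $r\|y\|\le F_0(y)\le\|y\|$. Given dilations $T_1,\dots,T_h$, put $F_j(y)=F_{j-1}(T_jy)$ and $W=rT_1\cdots T_h$.

- *Support vectors.* We call $\gamma$ a *$\delta$-support vector* of a norm $F$ at $y$ if
$$|\gamma^Tu|\le F(u)+\delta\|u\|\ \text{ for all }u,\qquad\gamma^Ty\ge F(y)-\delta\|y\|.\tag{6}$$

The dilation $T_j$ is represented by a *record*, consisting of a point $\hat y$, two vectors $\alpha,\beta\in\{0,\dots,M-1\}^n$, and $n$ labels. Let $\gamma(y)$ denote the output of the procedure SUPPORT$(j-1,\lfloor y\rfloor,\eta)$ below, and put

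$$\gamma_m=\gamma\big(\hat y+\eta\,[(\alpha+m\beta)\bmod M]\big),\qquad m=0,\dots,M-1.$$

The *candidates* are the vectors $Q^{-2}e_i$, $i=1,\dots,n$, and the vectors $Q^{16}\gamma_m$. The labels name $n$ candidates, which form the rows of a nonsingular matrix $R_j$. We define

$$T_j=\big\lfloor(8nR_j)^{-1}\big\rfloor.$$

A record occupies $O(nq)$ bits. Whenever a row of $R_j$ or an entry of $T_j$ is needed, it is recomputed (see Lemma 6).

**Procedure SUPPORT$(j,y,\delta)$.** Here $\delta\le1$ is a power of two. If $y=0$, return $0$. Otherwise, proceed as follows.

- If $j=0$, find by bisection a number $\theta$ with $1<\theta F_0(y)\le1+\delta/2$. If $c+\theta ry\notin S(w^+)$, let $a$ be the cut at that point. Otherwise, let $-a$ be the cut at $c-\theta ry$. Compute $a/(\theta a^Ty)$ to within $\delta/4$ in norm.
- If $j\ge1$, compute $T_j^T\,\text{SUPPORT}(j-1,\,T_jy,\,\delta/Q^3)$.

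Round the entries of the result down to multiples of $\delta/Q$, and return it.

**Procedure DILATE$(j)$.**

(i) Draw $p$ uniformly from $[-Q^{-9},Q^{-9}]^n$. Run (4) with $\rho=Q^{10}$ and
$$d_k=\gamma(y_k+\xi_k)+Q^{-18}y_k-\lfloor p\rfloor,$$
where the $\xi_k$ are independent and uniform on $\Xi=[1/Q,\ M\eta-1/Q]^n$. Stop at an index $k$ drawn uniformly from $\{1,\dots,N\}$, and put $\hat y=y_k$. (Only $\lfloor p\rfloor$ and $\lfloor\xi_k\rfloor$ need to be generated.)

(ii) Draw $\alpha$ and $\beta$ independently and uniformly.

(iii) Start with $R_j=Q^{-2}I$. As long as replacing some row by some candidate more than doubles $|\det R_j|$, make such an exchange.

**Procedure SEARCH$(Y)$.** Run (4) with $\rho=Q^{22}$. If $y_k\in Y$, return $y_k$. Otherwise, let $d_k$ be a cut for $Y$ at $y_k$, computed to within $\eta$ in norm. Report failure after $N$ steps.

**Algorithm (RDM)**

*Initialization.* Put $\bar x=0$, $z=1$ and $\Delta=4$.

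*Step 1 (New target).* If $\Delta\le\varepsilon$, stop and output $\bar x$. Otherwise, compute $w$ and $w^+$, and let $c$ be a point with $O(L)$-bit entries that lies within distance $r$ of $(1-3r)\bar x$.

*Step 2(a) (Dilation).* Erase all records, and execute DILATE$(1),\dots,$ DILATE$(h)$.

*Step 2(b) (Centering).* Apply SEARCH to each of the $2n$ sets
$$\{y:\ c+Wy\in S(w^+),\ \pm e_i^Ty\ge Q^{20}\}.$$
If a point $y$ is found, replace $c$ by $c+Wy/Q$ and return to Step 2(a).

*Step 3 (Target test).* Apply SEARCH to $\{y:c+Wy\in S(w)\}$. If a point $y$ is found, put $\bar x=c+Wy$ and $z=w$. In either case, replace $\Delta$ by $3\Delta/4$ and return to Step 1.

**Remark 1.** Given $c$, $w^+$ and the records, SUPPORT is deterministic. Since the oracle repeats its answers, every recomputation produces exactly the same matrices $R_j$ and $T_j$.

## 3. Convergence analysis

Throughout, we use (3) without comment to absorb numerical constants and small powers of $n$ into a factor $Q$.

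**Lemma 1.** *If $\|d_k\|\le3$ for all $k$ in (4), then for every $y\in Z_\rho$,*
$$\frac1N\sum_{k=1}^Nd_k^T(y_k-y)\le5n\sqrt{\rho\eta}.$$

**Proof.** The projection does not increase the distance to $y$. Rounding stays within $Z_\rho$ and increases the squared distance by at most $4n\rho\eta$. Hence
$$\|y_{k+1}-y\|^2\le\|y_k-y\|^2-2\sqrt{\rho\eta}\,d_k^T(y_k-y)+(4n+9)\rho\eta.$$
Sum over $k$, and use $\|y\|^2\le n\rho^2=Nn\rho\eta$ and $5n+9\le10n$. $\square$

**Lemma 2.** *Suppose that (5) holds and that $T_1,\dots,T_j$ are nonsingular with norms at most $Q^2$. Then* SUPPORT$(j,y,\delta)$ *returns a $\delta$-support vector of $F_j$ at $y$.*

**Proof.** The case $y=0$ is trivial. Moving $\gamma$ by a distance $\delta'$ adds at most $\delta'$ to the tolerance in (6). In particular, the final rounding adds at most $\sqrt n\,\delta/Q\le\delta/4$.

Let $j=0$. Since $\theta ry\notin B$, the vector $a$ is well defined, and in both cases $a^Tu\le\theta r\,a^Ty$ for all $u\in B$. By (5), this implies $\theta a^Ty\ge1$. Thus $\gamma=a/(\theta a^Ty)$ satisfies $\gamma^Tu\le1$ on $B/r$, which means that $|\gamma^Tu|\le F_0(u)$ for all $u$. Moreover,
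$$\gamma^Ty=1/\theta\ge F_0(y)-(\delta/2)\|y\|.$$
So $\gamma$ is a $(\delta/2)$-support vector, and the two approximations add at most $\delta/2$.

For $j\ge1$, let $\gamma$ be a $(\delta/Q^3)$-support vector of $F_{j-1}$ at $T_jy$. By (6) and $\|T_j\|\le Q^2$, the vector $T_j^T\gamma$ is a $(\delta/Q)$-support vector of $F_j$ at $y$. The claim follows by induction. $\square$

The next lemma is the main step. It says that the support vectors around the single point $\hat y$ detect every direction in which the norm is not small.

**Lemma 3.** *Suppose that the hypotheses of Lemma 2 hold for $j-1$, and that $F=F_{j-1}$ satisfies $F(u)\le\|u\|$ for all $u$. Then, with probability at least $1-3/Q$, parts* (i) *and* (ii) *of* DILATE$(j)$ *yield*
$$F(u)\le Q^{-2}\|u\|+Q^{16}\max_m|\gamma_m^Tu|\qquad\text{for all }u\in\mathbb R^n.\tag{7}$$

**Proof.** Put $\rho=Q^{10}$, $\sigma=Q^{-9}$ and $\tau=Q^{-15}$. By Lemma 2, $\gamma(y)$ is an $\eta$-support vector at $\lfloor y\rfloor$, and so $\|\gamma(y)\|\le2$. For $y,y'\in[-2\rho,2\rho]^n$ we obtain from (6) that
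$$F(y')\ge F(y)+\gamma(y)^T(y'-y)-Q^{-69},\tag{8}$$
because the errors total at most $\eta\|y'\|+\eta\|\lfloor y\rfloor\|+3\eta\sqrt n\le5\sqrt n\,\rho\eta$.

With $\xi$ uniform on $\Xi$, define
$$\bar F(x)=\mathbb E\,F(x+\xi),\qquad\Phi_p(x)=\bar F(x)+\tfrac12\sigma^2\|x\|^2-p^Tx,\qquad\Psi(p)=-\min_{x\in\mathbb R^n}\Phi_p(x).$$
Let $x(p)$ be the unique minimizer. The function $\Psi$ is convex, with gradient $x(p)$.

Suppose that $\|p\|\le2\sigma\sqrt n$, and let $x=x(p)$. Since $\|\xi\|\le2\sqrt n$, comparison with $\Phi_p(0)$ gives
$$\bar F(x)+\tfrac12\sigma^2\|x\|^2-2\sqrt n\,\sigma\|x\|\le2\sqrt n.$$
It follows that $\sigma\|x\|\le5\sqrt n$ and $\bar F(x)\le2\sqrt n+2n$. As $F\le\bar F+2\sqrt n$, we conclude that
$$x(p)\in Z_\rho\quad\text{and}\quad F(x(p))\le5n\qquad\text{whenever }\|p\|\le2\sigma\sqrt n.\tag{9}$$
We now identify three events, each of probability at least $1-1/Q$.

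*(a) The point $\hat y$ nearly minimizes $\Phi_p$.* The directions in part (i) have norm at most 3. Apply (8) to $y_k+\xi_k$ and $x(p)+\xi_k$, and average over $\xi_k$. Using the convexity of the remaining terms of $\Phi_p$, and allowing $2n\rho\eta$ for the rounding of $p$, we get
$$\Phi_p(y_k)-\Phi_p(x(p))\le\mathbb E\big[d_k^T(y_k-x(p))\mid p,y_k\big]+2Q^{-69}.$$
Let $\omega=\Phi_p(\hat y)-\Phi_p(x(p))\ge0$. Lemma 1 gives $\mathbb E\,\omega\le5nQ^{-35}+2Q^{-69}\le Q^{-34}$. By Markov's inequality, with probability at least $1-1/Q$,
$$\omega\le Q^{-33}.\tag{10}$$

*(b) The function $\Psi$ has small second differences at $p$.* Choose $b_1,\dots,b_n$ in the dual unit ball of $F$ so as to maximize $|\det(b_1,\dots,b_n)|$. By Cramer's rule, every vector of that ball is a combination of the $b_i$ with coefficients in $[-1,1]$. Consequently,
$$\|b_i\|\le1,\qquad|b_i^Tu|\le F(u)\le\sum_{l=1}^n|b_l^Tu|\quad\text{for all }u.\tag{11}$$
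Let $D_i=\Psi(p+\tau b_i)+\Psi(p-\tau b_i)-2\Psi(p)$. By convexity,
$$0\le D_i\le\tau\big[b_i^Tx(p+\tau b_i)-b_i^Tx(p-\tau b_i)\big].$$
By (9) and (11), both terms in the bracket are at most $5n$ in absolute value. The vectors $p\pm\tau b_i$ are uniform on two cubes of side $2\sigma$ that differ by the translation $2\tau b_i$. Their laws are therefore within total variation distance $\tau\sqrt n/\sigma$, and hence $\mathbb E D_i\le10n^{3/2}\tau^2/\sigma$. Thus, with probability at least $1-1/Q$,
$$\sum_iD_i\le Q^2\tau^2/\sigma=Q^{-19}.\tag{12}$$

*(c) The vectors $\gamma_m$ are a representative sample.* Condition on $\hat y$. Let $\zeta$ be uniform on $[0,M\eta]^n$, and put
$$V=\mathbb E\big[\gamma(\hat y+\zeta)\gamma(\hat y+\zeta)^T\big],\qquad\hat V=\frac1M\sum_m\gamma_m\gamma_m^T.$$
Since $M$ is prime, the $\gamma_m$ are pairwise independent, and each is distributed as $\gamma(\hat y+\zeta)$. The expected squared Frobenius norm of $\hat V-V$ is therefore at most $16/M\le16\eta$. So $\|\hat V-V\|\le4Q^{-79/2}$ with probability at least $1-1/Q$. In that event, writing $\Gamma(u)=\max_m|\gamma_m^Tu|$, we have for every unit vector $u$
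$$\mathbb E\,|\gamma(\hat y+\zeta)^Tu|\le(u^TVu)^{1/2}\le\Gamma(u)+2Q^{-79/4}.\tag{13}$$

Assume that all three events occur. Let $u$ be any unit vector, and put
$$\Lambda=\bar F(\hat y+u/Q)+\bar F(\hat y-u/Q)-2\bar F(\hat y).$$
We first bound $\Lambda$ from above. The vectors $\xi\pm u/Q$ lie in $[0,M\eta]^n$, and their densities are at most $(1-2/Q)^{-n}\le2$ times that of $\zeta$. Apply (8) with $y=\hat y+\xi\pm u/Q$ and $y'=\hat y+\xi$, and average over $\xi$. Together with (13), this gives
$$\Lambda\le\frac4Q\,\mathbb E\,|\gamma(\hat y+\zeta)^Tu|+2Q^{-69}\le\frac4Q\,\Gamma(u)+Q^{-20}.\tag{14}$$

Next fix $i$, and let $v=\pm u/Q$, with the sign chosen so that $b_i^Tv\ge0$. By the definition of $\Psi$,
$$\Psi(p\pm\tau b_i)\ge-\Phi_p(\hat y\pm v)\pm\tau b_i^T(\hat y\pm v),\qquad\Psi(p)=\omega-\Phi_p(\hat y).$$
Combining these relations, we obtain
$$D_i\ge2\tau b_i^Tv-\Lambda-\sigma^2\|v\|^2-2\omega=2Q^{-16}|b_i^Tu|-\Lambda-Q^{-20}-2\omega.$$
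Finally, sum over $i$ and use (10), (11), (12) and (14):
$$2Q^{-16}F(u)\le Q^{-19}+\frac{4n}Q\,\Gamma(u)+3nQ^{-20}\le2Q^{-19}+\Gamma(u).$$
This implies (7) for all unit vectors, and hence for all vectors. $\square$

**Lemma 4.** *Suppose that (5) holds. With probability at least $1-3h/Q$, Step 2(a) has the following outcome. For every $j\le h$, at most $19nq$ exchanges are made, $T_j$ is nonsingular, $\|T_j\|\le Q^2$, and $F_j(y)\le\|y\|$ for all $y$. Moreover,*
$$WX\subseteq B\subseteq Q^{18}\,WX.\tag{15}$$

**Proof.** We argue by induction on $j$. Assume the assertions for all smaller indices, and assume (7), which by Lemma 3 fails with conditional probability at most $3/Q$. Write $F=F_{j-1}$, $R=R_j$ and $T=T_j$.

Every candidate has norm at most $2Q^{16}$. Thus $|\det R|$ starts at $Q^{-2n}$ and never exceeds $(2Q^{16})^n$, which bounds the number of exchanges.

At termination, Cramer's rule expresses every candidate $v$ as a combination of the rows of $R$ with coefficients in $[-2,2]$. Hence $|v^Tu|\le2\sqrt n\,\|Ru\|$. Applying this to both kinds of candidates and using (7), we get
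$$Q^{-2}\|u\|\le2n\|Ru\|,\qquad F(u)\le4n\|Ru\|.\tag{16}$$
On the other hand, (6) shows that every candidate satisfies $|v^Tu|\le Q^{-2}\|u\|+Q^{16}F(u)$. Therefore
$$\|Ru\|\le\sqrt n\,\big(Q^{-2}\|u\|+Q^{16}F(u)\big).\tag{17}$$

The rounding in the definition of $T$ gives $\|8nRT-I\|\le8n\cdot2\sqrt n\,Q^{16}\cdot n\eta\le\frac12$. So $T$ is nonsingular, and
$$\tfrac12\|y\|\le8n\|RTy\|\le\tfrac32\|y\|.$$
Putting $u=Ty$ in (16) yields $\|T\|\le Q^2$ and $F_j(y)\le\|y\|$, which completes the induction. Putting $u=Ty$ in (17) yields
$$\|y\|\le Q^{-1}\|Ty\|+Q^{17}F_j(y).$$

Let $\kappa_j=\max_{y\ne0}\|y\|/F_j(y)$. The last inequality gives $\kappa_j\le\kappa_{j-1}/Q+Q^{17}$. Since $\kappa_0\le1/r\le Q^h$, it follows that $\kappa_h\le1+2Q^{17}\le Q^{18}$. The unit ball of $F_h$ is $W^{-1}B$, so (15) holds. $\square$

We call an execution of Step 2(a) *successful* if it has the outcome described in Lemma 4.

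**Lemma 5.** *Suppose that an outer iteration starts with $\bar x\in X$, $f(\bar x)\le z\le f^*+\Delta$ and $\Delta>\varepsilon$. As long as its executions of Step 2(a) are successful, (5) holds at each entry to Step 2(a), and the center moves at most $5nL$ times. If all of them are successful, then $\bar x\in X$ and $f(\bar x)\le z\le f^*+\Delta$ hold again after Step 3.*

**Proof.** After Step 1, every point within distance $2r$ of $c$ belongs to $X$ and is within $6r<\Delta/4$ of $\bar x$. Hence $2rX\subseteq B$ initially.

Suppose that Step 2(b) finds $y$. Put $v=Wy$, and let $B'$ correspond to the new center $c+v/Q$. For $u\in B$ and $|s|\le1$,
$$c+\frac vQ+\Big(1-\frac2Q\Big)u+\frac{sv}Q=\Big(1-\frac2Q\Big)(c+u)+\frac2Q\Big(c+\frac{1+s}2\,v\Big)\in S(w^+).$$
By symmetry, it follows that
$$B'\supseteq(1-2/Q)B+[-v/Q,\ v/Q].$$
By (15) and $\|y\|\ge Q^{20}$, every chord of $B$ parallel to $v$ has length at most $2\|v\|/Q^2$. Let $A$ be the $(n-1)$-dimensional volume of the projection of $B$ onto $v^\perp$. Then
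$$\operatorname{vol}B\le\frac{2A\|v\|}{Q^2},\qquad\operatorname{vol}B'\ge\Big(1-\frac2Q\Big)^{n-1}\frac{2A\|v\|}Q\ge2\operatorname{vol}B.$$
Since $B\subseteq X$ always, there are at most $n\log(1/(2r))\le5nL$ moves. Throughout these moves, $B$ contains the ball of radius $2r(1-2/Q)^{5nL}\ge r$. This proves (5).

Next, SEARCH$(Y)$ succeeds whenever $Y$ contains a ball of radius $\frac12$ with center $y^0\in Z_\rho$, where now $\rho=Q^{22}$. Otherwise, every step would satisfy $d_k^T(y_k-y^0)\ge\frac12-2\sqrt n\,\rho\eta\ge\frac14$, contradicting Lemma 1.

Let $\hat S=\{y:c+Wy\in S(w^+)\}$. This convex set contains $X$ by (15). If $\hat S\not\subseteq Z_\rho$, then it contains a point $y'$ with $\|y'\|_\infty=\rho$. In that case the ball $\frac12y'+\frac12X$ lies in one of the sets of Step 2(b), and the center moves. Thus $\hat S\subseteq Z_\rho$ when Step 3 is reached. In particular, there is an optimal solution $c+Wy^*$ with $y^*\in Z_\rho$.

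If $f^*\le z-3\Delta/4$, then every $y\in\frac12y^*+\frac12X$ satisfies $c+Wy\in X$ and
$$f(c+Wy)\le\tfrac12f^*+\tfrac12w^+\le w,$$
so the search in Step 3 succeeds. A failure therefore shows that $z<f^*+3\Delta/4$. A success replaces $z$ by $w\le f^*+3\Delta/4$ and provides an incumbent in $S(w)$. $\square$

It remains to show that the dilations can be applied without being stored.

**Lemma 6.** *In a successful execution of Step 2(a), each evaluation of $\gamma(\cdot)$ takes $Q^{O(1)}$ oracle calls and bit operations, and $O(nL)$ bits of storage. The same holds afterwards for the exact product of $W$ or $W^T$ with a vector having $O(L)$-bit entries.*

**Proof.** We first consider an $n\times n$ integer matrix $H$ whose entries are at most $2^s$ in absolute value, where $s=O(q)$, and whose rows are available on request. We claim that $\det H$ can be computed with $O(n^4)$ row requests and $O(nq)$ bits.

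Take the first $n$ primes greater than $n$, each of which has $O(\log n)$ bits. Raise each to its least power exceeding $2n2^s$. Modulo one such power, compute the traces of $H,H^2,\dots,H^n$ by applying $H$ repeatedly to each $e_i$. This takes $n^2$ matrix–vector products, hence $n^3$ row requests, and $O(n)$ stored residues. Newton's identities then give the determinant, because $1,\dots,n$ are invertible. The product of the $n$ moduli has $O(nq)$ bits and exceeds $2|\det H|$. Chinese remaindering therefore proves the claim.

After scaling by a power of two, $R_j$ is such a matrix. By Cramer's rule, each entry of $T_j$ is a rounded quotient of two determinants. Hence a product with $T_j$ or $T_j^T$ can be accumulated entry by entry, using $O(n^6)$ row requests.

Say that a call SUPPORT$(j,y,\delta)$ has *size* $t\ge80q$ if $\delta\ge2^{-t}$ and the entries of $y$ are multiples of $2^{-t}$ of absolute value at most $2^t$. An evaluation of $\gamma(\cdot)$ has size $80q$. A call of size $t$ with $j\ge1$ makes $O(n^6)$ calls of size $80q$ for row requests, and one main call of size $t+80q$. Thus all sizes are $O(hq)=O(L)$, and the recursion has $(O(n^6))^h=Q^{O(1)}$ nodes by (3).

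At a leaf, $1/F_0(y)$ lies between $1/\|y\|$ and $1/(r\|y\|)$. The bisection therefore takes $O(t+L)$ steps, each of which tests two points for membership in $S(w^+)$. Since $\theta a^Ty\ge1$ and $\theta\|y\|\le2/r$, it suffices to read $O(t+L)$ bits of each entry of $a$. Apart from its nested calls, every node does work polynomial in $n$ and $L$. This proves the bound on oracle calls and operations.

Let $\mu_j(t)$ bound the working storage of a call of size $t$, excluding the records. While multiplying by $T_j$ or $T_j^T$, the call holds $O(nt)$ bits of its own. During its main nested call it no longer needs $y$, and retains only $j$ and $\log\delta$. Hence, for an absolute constant $C$,
$$\mu_0(t)\le Cn(t+L),\qquad\mu_j(t)\le\max\{Cnt+\mu_{j-1}(80q),\ Cq+\mu_{j-1}(t+80q)\}.$$
By induction, $\mu_j(t)\le Cn(t+L+81jq)=O(nL)$. The records occupy a further $O(hnq)=O(nL)$ bits.

Finally, a product with $W$ or $W^T$ is formed one factor at a time. Each factor lengthens the entries by $O(q)$ bits, so they retain $O(L)$ bits throughout. $\square$

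**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon\le1/n$. Let $f$ be convex and 1-Lipschitz on the unit ball $X$, with $|f(0)|\le1$, and let the oracle return the exact value and a subgradient that depends only on the query point. With probability at least $0.99$, Algorithm RDM outputs $\bar x\in X$ with $f(\bar x)\le f^*+\varepsilon$, using*
$$O\big(n\log(1/\varepsilon)\big)\ \text{ bits of storage}\qquad\text{and}\qquad2^{O\left(\sqrt{\log n\,\log(1/\varepsilon)}\right)}\ \text{ oracle calls and bit operations.}$$
*The implied constants are absolute. In particular, the number of calls is at most $n^{O(1/\nu)}\varepsilon^{-\nu}$ for every $\nu\in(0,1]$.*

**Proof.** Initially $f(0)\le1\le f^*+4$. There are at most $3(L+2)\le9L$ outer iterations. By Lemma 5, up to the first unsuccessful execution of Step 2(a), condition (5) holds and each outer iteration executes that step at most $6nL$ times. By Lemma 4 and (3), the probability that some execution is unsuccessful is at most
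$$54nL^2\cdot3h/Q<0.01.$$
If all executions are successful, Lemma 5 gives $f(\bar x)\le f^*+\Delta\le f^*+\varepsilon$ at termination.

Consider the cost of such a run. The prime $M$ is found by trial division in $Q^{O(1)}$ operations. Part (i) of DILATE takes at most $Q^{90}$ steps. Each exchange in part (iii), and the final check, examines at most $n(M+n)$ replacements, using the determinant computation of Lemma 6. Thus DILATE needs $Q^{O(1)}$ evaluations of $\gamma(\cdot)$ and $O(nq)$ bits of its own.

SEARCH takes at most $Q^{102}$ steps. Its cuts are either coordinate directions or vectors $W^Ta/\|W^Ta\|$, where $a$ is a cut for a level set. By (5) and (15), the singular values of $W$ lie in $[rQ^{-18},1]$. Hence $O(L)$ bits of each entry of $a$ suffice.

The increments $Wy$ and $Wy/Q$ lie on a fixed dyadic grid of mesh $2^{-O(L)}$, and $c$ is rounded anew at Step 1. So $c$ and $\bar x$ have $O(L)$-bit entries. The numbers $z$ and $\Delta$ gain two bits per outer iteration.

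By Lemma 6, the run therefore uses $O(nL)$ bits and $Q^{O(1)}=2^{O(\sqrt{L\log n})}$ calls and operations. The last assertion follows from $C\sqrt{L\log n}\le\nu L+C^2(\log n)/(4\nu)$. $\square$

**Remark 2.** If the run is halted as soon as it exceeds these resource bounds, then the bounds hold with certainty, and the success probability is still at least $0.99$.

**Remark 3.** The theorem also covers a closed convex feasible set $X_0$ that is accessed by projection, as in [16]. Suppose that $f$ is convex and $G$-Lipschitz on $\mathbb R^n$, and that an optimum lies within distance $D$ of $x_1\in X_0$. After shifting and scaling, apply RDM to $f+G\operatorname{dist}(\cdot,X_0)$ on the ball of radius $D$ about $x_1$, and project the output onto $X_0$. Unlike the method of [16], this requires bounds $G$ and $D$. They affect the complexity only through $\log(GD/\varepsilon)$.

## 4. Computational considerations

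The storage in Theorem 1 is optimal up to a constant factor, by a counting argument as in [19]. Take $f(x)=\|x-x^*\|$ with $x^*$ uniform in $X$. A method whose output is determined by $K$ stored bits has at most $2^K$ possible outputs, so it succeeds with probability at most $2^K\varepsilon^n$. Success probability $0.99$ thus requires $K\ge n\log(1/\varepsilon)-1$.

The theorem also separates minimization from feasibility. Take $\varepsilon=2^{-(\log n)^2}$ and allow $O(n\log^2n)$ bits. By (2), the feasibility problem requires $\varepsilon^{-2+o(1)}$ calls, even with randomization, whereas RDM solves (1) with $\varepsilon^{-o(1)}$ calls. The difference enters at Step 1. A level placed slightly above the incumbent value gives a convex set with a known interior point, from which its boundary can be probed. The feasibility problem supplies no such point.

We report no numerical experiments. The exponents of $Q$ were chosen to simplify the proofs, and the bound improves on $\varepsilon^{-2}$ only when $1/\varepsilon$ exceeds a large fixed power of $n$. RDM is therefore a complexity result rather than a practical substitute for the method of [16]. We have not determined whether the same storage permits a number of calls polynomial in $n$ and $\log(1/\varepsilon)$, or whether randomization is necessary.
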